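# A Pathwise Convergence Proof for Distributed Constrained Optimization over Time-varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Xie, You, Tempo, Song and Wu that their random-fixed projected algorithm almost surely brings all nodes of a time-varying unbalanced digraph to a common optimal solution. The existing proof combines geometric mixing of matrix products, separate consensus and feasibility lemmas, and the supermartingale convergence theorem. We replace these by one deterministic inequality and a union bound. The theorem as printed lacks a constraint qualification, and we show that it is false without one. We prove it whenever the problem has an exact penalty, which is weaker than the Slater and error bound conditions of the works on which the original proof relies. If the optimal solution is unique, the printed assumptions suffice.

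## I. INTRODUCTION

Many tasks in estimation and resource allocation ask a network to minimize a sum of convex costs, with each cost and each constraint private to one node. When links are one-way and change over time, row-stochastic weights are easy to obtain, but doubly stochastic weights are not. Xie et al. [1] handle this setting by passing to the epigraph form, where all nodes share one linear objective, and enforcing the constraints by Polyak steps. Their main result [1, Theorem 1] asserts that all nodes converge almost surely to the same optimal solution.

The algorithm descends from the random feasibility method of Nedić [2], other distributed versions of which appear in [3]–[5]. The proof in [1] imports the geometric convergence of products of stochastic matrices and deduces consensus from the stability of a perturbed linear system. It then proves a feasibility lemma and applies the Robbins–Siegmund theorem to a conditional descent inequality. The later analysis of a related method in [6] also rests on geometric mixing.

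The statement itself needs a repair. The descent inequality [1, Lemma 7] is given without proof, by reference to [4]. That work assumes Slater's condition, and [2], [3] assume a global error bound, but [1] assumes neither. Example 1 below satisfies all the assumptions of [1] and has unbounded iterates. **The theorem therefore cannot be proved exactly as printed.** We obtain its full conclusion by adding only an exact penalty assumption, which each of those two conditions implies. With no added assumption, we prove consensus and convergence to the solution set when that set is bounded.

Our proof treats averaging and constraint corrections alike. Every move of an iterate is paid for by a decrease of squared distance. Over a period in which the network is connected and every constraint is drawn, the longest move bounds both disagreement and infeasibility. Completing one square then gives the basic inequality of a subgradient method. No limit of matrix products, conditional expectation or martingale is needed.

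Several ingredients are known. The estimate for a Polyak step is from [7], [2]. Keeping the variance term of an average, with weights propagated backward in time, is the method of [8], [9]. Lemma 1 is standard [10]. Cycles of iterations and exact penalties are familiar from incremental methods [11], [12], and our last step is the usual quasi-Fejér argument [13]. The contribution is to combine these over random epochs, so that the proof works on each sample path.

Section II states the problem and the identity behind the proof, and Section III describes the algorithm. Section IV contains the whole proof of the main theorem. Section V examines what happens without the added assumption, and Section VI concludes.

**Notation:** The norm is Euclidean, $\Pi_S$ is the projection onto a closed convex set $S$, and $d(\cdot,S)$ is the distance to it. We write $h(\theta)_+=\max\{h(\theta),0\}$, and $1_n$ for the vector of ones. References to [1] are to its arXiv version of December 2016.

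## II. PROBLEM FORMULATION AND MOTIVATION

### A. Distributed Constrained Optimization

The nodes $\mathcal V=\{1,\dots,n\}$ wish to solve

$$
\min_{\theta\in\Theta}\ c^T\theta\quad\text{s.t.}\quad f_j(\theta)\le0,\quad g_j^l(\theta)\le0\qquad(j\in\mathcal V,\ 1\le l\le\tau_j).\tag{1}
$$

Here $\Theta\subseteq\mathbb R^d$ is closed and convex, and the convex functions $f_j,g_j^l:\mathbb R^d\to\mathbb R$ belong to node $j$. Let $\mathcal H$ be the finite family of all these functions, $\Theta_0$ the feasible set, $\Theta^*$ the optimal set and $c^*$ the optimal value. Minimizing a sum of local costs $F_j(x)$ over $x\in X$ is the case $\theta=(x,t)$, $\Theta=X\times\mathbb R^n$, $c=(0,1_n)$ and $f_j(\theta)=F_j(x)-t_j$.

In round $k$ the nodes communicate over a digraph $\mathcal G^k$ with a row-stochastic matrix $A^k=(a_{ji}^k)$. We have $a_{ji}^k>0$ exactly when $j$ hears from $i$. As in [1], every node hears from itself.

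### B. The Cost of Averaging

Let $p=\sum_i a_i\theta_i-\zeta c$, where $a_i\ge0$ and $\sum_i a_i=1$. Since $\sum_i a_i(\theta_i-p)=\zeta c$, expanding squares around $p$ gives, for every $z$,

$$
\sum_i a_i\|\theta_i-z\|^2=\|p-z\|^2+2\zeta c^T(p-z)+\sum_i a_i\|\theta_i-p\|^2.\tag{2}
$$

The proof in [1] uses Jensen's inequality at this point. That discards the disagreement recorded in the last sum, so consensus has to be recovered by a separate argument. We keep this sum.

## III. THE DISTRIBUTED ALGORITHM OVER TIME-VARYING GRAPHS

### A. The Random-Fixed Projected Algorithm

Fix $\beta\in(0,2)$ and step sizes with

$$
\zeta^k>0,\qquad\sum_k\zeta^k=\infty,\qquad\sum_k(\zeta^k)^2<\infty.\tag{3}
$$

The initial states $\theta_j^0$ are arbitrary. In round $k$, node $j$ draws an index $\omega_j^k\in\{1,\dots,\tau_j\}$ and computes

$$
\begin{aligned}
p_j^k&=\sum_i a_{ji}^k\theta_i^k-\zeta^kc,&\qquad
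q_j^k&=p_j^k-\beta\frac{g_j^{\omega_j^k}(p_j^k)_+}{\|u_j^k\|^2}u_j^k,\\
w_j^k&=q_j^k-\beta\frac{f_j(q_j^k)_+}{\|v_j^k\|^2}v_j^k,&
\theta_j^{k+1}&=\Pi_\Theta(w_j^k).
\end{aligned}\tag{4}
$$

The second and third updates are *Polyak steps*. They use $u_j^k\in\partial g_j^{\omega_j^k}(p_j^k)$ and $v_j^k\in\partial f_j(q_j^k)$ when the respective constraint is violated, and otherwise leave the point unchanged.

**Remark 1.** Formula (17c) of [1] has $f_j(p_j^k)$ in place of $f_j(q_j^k)$. This is a misprint, since Algorithm 1 and the proof of Lemma 6 there both use the order in (4). Read literally, it can diverge even under Slater's condition. For $n=d=1$, $\Theta=\mathbb R$, $c=0$, $f_1=g_1^1=|\theta|-1$ and $\beta=3/2$, it sends $|\theta|>3$ to $2|\theta|-3$.

### B. Moves and Epochs

The *moves* of node $j$ in round $k$ are the segments

$$
[\theta_i^k,p_j^k]\ \text{ for } a_{ji}^k>0,\qquad[p_j^k,q_j^k],\qquad[q_j^k,w_j^k],\qquad[w_j^k,\theta_j^{k+1}].
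$$

Let $r_{j,k}$ be the greatest of their lengths, and put

$$
r_k=\max_j r_{j,k},\qquad e_k=\min_j c^Tp_j^k-c^*,\qquad M_k(z)=\max_j\|\theta_j^k-z\|.
$$

Starting from $k_0=1$, cut time into *epochs* $I_m=\{k_m,\dots,k_{m+1}-1\}$. An epoch ends as soon as it has at least $B$ rounds and every node has drawn each of its indices in it. Here $B$ is the constant of Assumption 3 below. Write

$$
L_m=|I_m|,\qquad Z_m=\sum_{k\in I_m}\zeta^k,\qquad y_m=\theta_1^{k_m}\in\Theta.
$$

Finally, call $y\in\Theta$ *$\delta$-feasible* if for every $h\in\mathcal H$ there is a point $x$ with $\|x-y\|\le\delta$ and $h(x)\le\delta$. By continuity, a limit of $\delta$-feasible points with $\delta\to0$ is feasible.

## IV. CONVERGENCE ANALYSIS

### A. Assumptions and Convergence

The first four assumptions are those of [1].

**Assumption 1 (Sampling and subgradients).** (a) For each $j$, the draws $\omega_j^k$ are i.i.d. and uniform, and different nodes draw independently. (b) For some $D$, we have $\|u_j^k\|,\|v_j^k\|\le D$ for all $j$ and all $k\ge1$.

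**Assumption 2 (Solvability).** $\Theta^*\neq\varnothing$.

**Assumption 3 (Joint connectivity).** For some $B\ge1$, the union of any $B$ consecutive graphs $\mathcal G^k$ is strongly connected.

**Assumption 4 (Weights).** Every positive $a_{ji}^k$ is at least a fixed $\gamma\in(0,1]$.

**Assumption 5 (Exact penalty).** For some $\mu\ge0$,

$$
c^T\theta+\mu\sum_{h\in\mathcal H}h(\theta)_+\ge c^*\qquad\text{for all }\theta\in\Theta.
$$

**Remark 2.** Assumption 5 holds if (1) has Lagrange multipliers, with $\mu$ the largest of them. It thus follows from Slater's condition [14, Theorem 28.2]. It also follows from an error bound $d(\theta,\Theta_0)\le\text{const}\cdot\sum_h h(\theta)_+$ on $\Theta$, because $c^T\theta\ge c^*-\|c\|\,d(\theta,\Theta_0)$.

**Theorem 1 (Almost sure convergence).** *Under Assumptions 1–5, with probability one there is $z\in\Theta^*$ such that $\theta_j^k\to z$ for every $j\in\mathcal V$.*

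### B. Proof of Theorem 1

The proof has three parts. The first charges every move to a decrease of squared distance. The second sums this estimate over epochs. The third, which alone uses Assumption 5, identifies the limit.

Write $A^{T:k}=A^{T-1}\cdots A^k$, with $A^{k:k}=I$.

**Lemma 1 (Column sums).** *For $T\ge k$, every column sum of $A^{T:k}$ is at least $\eta=\gamma^{(n-1)B}$.*

*Proof.* If $T-k\le(n-1)B$, the diagonal entries are at least $\eta$. As $T$ grows, the support of a column never shrinks, because of the self-loops. By Assumption 3, it gains a node every $B$ rounds until it equals $\mathcal V$. So at $T-k=(n-1)B$ all entries are positive, hence at least $\eta$. Left multiplication by a row-stochastic matrix preserves this bound. ∎

**Lemma 2 (Cost of moves).** *There is $\kappa>0$ such that, for all $z\in\Theta^*$ and $s\le T$,*

$$
\frac1nM_T(z)^2+\sum_{k=s}^{T-1}\big(2\zeta^ke_k+\kappa r_k^2\big)\le M_s(z)^2,\tag{5}
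$$

$$
M_T(z)\le M_s(z)+\|c\|\sum_{k=s}^{T-1}\zeta^k.\tag{6}
$$

*Proof.* Consider a Polyak step $x'=x-\beta h(x)u/\|u\|^2$ with $h(x)>0$. Convexity and $h(z)\le0$ give $u^T(x-z)\ge h(x)$. Hence $u\ne0$ and

$$
\|x'-z\|^2\le\|x-z\|^2-(2/\beta-1)\|x'-x\|^2.
$$

This is also true when $x'=x$. The projection onto $\Theta$ satisfies the same inequality with coefficient $1$ in place of $2/\beta-1$. In particular $\|\theta_j^{k+1}-z\|\le\|p_j^k-z\|\le M_k(z)+\zeta^k\|c\|$, which gives (6).

Combining the three inequalities with (2), and setting $\sigma=\min\{\gamma,2/\beta-1\}$, we get

$$
\|\theta_j^{k+1}-z\|^2+2\zeta^ke_k+\sigma r_{j,k}^2\le\sum_i a_{ji}^k\|\theta_i^k-z\|^2.\tag{7}
$$

For the given $T$, the row vectors $\pi^k=\frac1n1_n^TA^{T:k}$ are probability vectors with $\pi^{k+1}A^k=\pi^k$. Their entries are at least $\eta/n$ by Lemma 1, and equal $1/n$ when $k=T$. Multiply (7) by $\pi_j^{k+1}$ and sum over $j$ and $s\le k<T$. The squared distances telescope, which gives (5) with $\kappa=\sigma\eta/n$. ∎

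The second part begins with the only use of probability.

**Lemma 3 (Short epochs).** *Almost surely, all epochs are finite and $\sum_m(L_mZ_m)^2<\infty$.*

*Proof.* Almost surely each index is drawn infinitely often, so all epochs are finite. Let $\ell_k$ be the length of the epoch containing round $k$, and let $\tau=\max_j\tau_j$. If $\ell_k=\ell>B$, this epoch starts at one of at most $\ell$ rounds, and some node misses some index in its first $\ell-1$ rounds. A union bound gives

$$
\mathbb P(\ell_k=\ell)\le\ell\,n\tau\,(1-1/\tau)^{\ell-1},
$$

so $\sup_k\mathbb E\,\ell_k^3<\infty$. By the Cauchy–Schwarz inequality, $\sum_m(L_mZ_m)^2\le\sum_{k\ge1}\ell_k^3(\zeta^k)^2$. The right side has finite expectation by (3). ∎

From now on, fix an outcome for which Lemma 3 holds. Then $Z_m\to0$ and $\sum_mZ_m=\infty$. Put

$$
\rho_m=\max_{k\in I_m}r_k,\qquad C=\max\{5n,D/\beta\},\qquad\delta_m=CL_m\rho_m.
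$$

**Proposition 1 (Descent over epochs).** *Under Assumptions 1–4, the following statements hold.*

*(a) The point $y_m$ is $\delta_m$-feasible, and all endpoints of moves in epoch $m$ lie within $\delta_m$ of it.*

*(b) Let $K\ge0$ and $P_m=c^Ty_m-c^*+K\delta_m$. There are numbers $E_m\to0$ such that, for all $z\in\Theta^*$ and $m\le m'$,*

$$
\frac1nM_{k_{m'}}(z)^2+2\sum_{\nu=m}^{m'-1}Z_\nu P_\nu\le M_{k_m}(z)^2+E_m.\tag{8}
$$

*Proof.* (a) Regard the moves of the epoch as edges of an undirected graph on their labelled endpoints. It has $n(4L_m+1)\le5nL_m$ vertices. The vertices with subscript $j$ form a path, since $a_{jj}^k>0$. The paths of $i$ and $j$ are joined whenever $a_{ji}^k>0$ for some $k\in I_m$. As $L_m\ge B$, the graph is connected, so any two endpoints are within $5nL_m\rho_m\le\delta_m$ of each other.

Each $h\in\mathcal H$ is used in some Polyak step $x\mapsto x'$ of the epoch. At that step, $h(x)\le D\|x'-x\|/\beta\le\delta_m$.

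(b) By (a), $e_k\ge P_m-(K+\|c\|)\delta_m$ for $k\in I_m$. With $C'=(K+\|c\|)C$, completing the square in $\rho_m$ gives

$$
\sum_{k\in I_m}\big(2\zeta^ke_k+\kappa r_k^2\big)\ge2Z_mP_m-2C'L_mZ_m\rho_m+\kappa\rho_m^2\ge2Z_mP_m-\frac{(C'L_mZ_m)^2}{\kappa}.
$$

Insert this in (5) and take $E_m=\kappa^{-1}\sum_{\nu\ge m}(C'L_\nu Z_\nu)^2$, which tends to zero by Lemma 3. ∎

The third part makes $P_m$ nonnegative. It uses the standard optimality condition [14, Theorems 23.8 and 27.4]: if $\theta^*$ minimizes a finite sum of real-valued convex functions over $\Theta$, they have subgradients at $\theta^*$ whose sum $s$ satisfies $s^T(y-\theta^*)\ge0$ for all $y\in\Theta$.

**Lemma 4 (Nearly feasible points).** *Under Assumptions 2 and 5, there is $K_0\ge0$ such that $c^Ty\ge c^*-K_0\delta$ for every $\delta\ge0$ and every $\delta$-feasible $y$.*

*Proof.* Fix $\theta^*\in\Theta^*$. It minimizes $c^T\theta+\mu\sum_hh(\theta)_+$ over $\Theta$. So there are $s_h\in\partial h_+(\theta^*)$ with

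$$
c^Ty-c^*\ge-\mu\sum_hs_h^T(y-\theta^*)\qquad\text{for all }y\in\Theta.
$$

If $\|x-y\|\le\delta$ and $h(x)\le\delta$, then $s_h^T(y-\theta^*)\le h(x)_++\|s_h\|\delta\le(1+\|s_h\|)\delta$. Take $K_0=\mu\sum_h(1+\|s_h\|)$. ∎

*Proof of Theorem 1.* Take $K=K_0+1$, so that $P_m\ge\delta_m\ge0$. By (8) with $m=0$, the sequence $y_m$ is bounded and $\sum_mZ_mP_m<\infty$. Since $\sum_mZ_m=\infty$, there is a subsequence along which $P_m\to0$ and $y_m$ converges to some $z$.

Along this subsequence $\delta_m\to0$ and $c^Ty_m\to c^*$. Proposition 1(a) then shows that $z\in\Theta^*$ and that $M_{k_m}(z)\le\|y_m-z\|+\delta_m\to0$.

Inequality (8) holds for all optimal points at once, so we may apply it to this $z$:

$$
\limsup_{m'\to\infty}M_{k_{m'}}(z)^2\le n\big(M_{k_m}(z)^2+E_m\big).
$$

The right side tends to zero along the subsequence, so $M_{k_{m'}}(z)\to0$. Finally, (6) gives $M_k(z)\le M_{k_m}(z)+\|c\|Z_m$ for $k\in I_m$. Hence $M_k(z)\to0$. ∎

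**Remark 3.** The draws enter only through the conclusion of Lemma 3. Independence between nodes is therefore unnecessary, and cyclic selection of the constraints is covered as well.

## V. CONVERGENCE WITHOUT A CONSTRAINT QUALIFICATION

This section uses only Assumptions 1–4. It is not needed for Theorem 1.

### A. Failure of the Printed Statement

Both examples of this section are epigraph forms of minimizing $-x_2$ over $x\in X\subseteq\mathbb R^3$ subject to $g(x)\le0$. Thus

$$
n=\tau_1=1,\quad\theta=(x,t),\quad\Theta=X\times\mathbb R,\quad c^T\theta=t,\quad f_1(\theta)=-x_2-t.
$$

We start from $\theta^0=0$, as [1] does, and allow any $\beta\in(0,2)$. There is no randomness, and Assumptions 1(a), 3 and 4 hold trivially.

**Example 1 (Unbounded iterates).** Let $X=\{x:x_3\le0\}$, $\zeta^k=(k+1)^{-2/3}$, and

$$
R=\sqrt{(1+x_1)^2+x_2^2},\qquad\varphi=R-(1+x_1)\ge0,\qquad g=\varphi-x_3.
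$$

Both $g$ and $f_1$ are globally Lipschitz, and $\Theta^*=\{(x_1,0,0,0):x_1\ge-1\}$. So (3) and Assumptions 1–4 hold. We show that the iterates are unbounded.

For $x_1\ge0$ we have $\nabla g=(-\varphi/R,\ x_2/R,\ -1)$ and $1\le\|\nabla g\|^2\le3$. The step for $g$ decreases neither $x_1$ nor $x_3$. The step for $f_1$ adds the same amount to $x_2$ and $t$, under either reading in Remark 1. The projection resets $x_3$ to zero. By induction, $x_1^k\ge0$, $x_3^k=0$ and

$$
x_1^{k+1}=x_1^k+\lambda_k\frac{\varphi_k^2}{R_k},\qquad
x_2^{k+1}-t^{k+1}=x_2^k-t^k+\zeta^k-\lambda_k\frac{\varphi_kx_2^k}{R_k},\tag{9}
$$

where $\lambda_k\in[\beta/3,\beta]$, $R_k\ge1$ and $\varphi_k=(x_2^k)^2/(R_k+1+x_1^k)$.

Suppose the iterates are bounded. The first equation in (9) gives $\sum_k\varphi_k^2<\infty$, hence $\sum_k(x_2^k)^4<\infty$. The second equation and Hölder's inequality then give

$$
T^{1/3}\le\sum_{k<T}\zeta^k\le O(1)+\beta\sum_{k<T}|x_2^k|^3=O(T^{1/4}),
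$$

a contradiction. So [1, Theorem 1] fails as printed. So does [1, Lemma 7], which would force these iterates to be bounded.

### B. Bounded Solution Sets

Proposition 1 holds for every $K$ without Assumption 5. We combine it with an excursion argument of the kind used for centralized methods in [15], [16].

**Theorem 2 (Convergence to the solution set).** *Let Assumptions 1–4 hold and let $\Theta^*$ be bounded. Then $N_k:=\min_{z\in\Theta^*}M_k(z)\to0$ almost surely. In particular, if the optimal solution is unique, every node converges to it.*

*Proof.* Choosing $z$ to attain the minimum at the earlier time shows that (6) and (8) hold with $N$ in place of $M(z)$.

Fix $\varepsilon>0$. There is $\alpha\in(0,\varepsilon]$ such that every $\alpha$-feasible $y$ with $d(y,\Theta^*)=\varepsilon$ has $c^Ty-c^*\ge\alpha$. Otherwise, letting $\alpha\to0$, compactness would give an optimal point at distance $\varepsilon$ from $\Theta^*$. Take $K=1+\|c\|\varepsilon/\alpha$. We claim that

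$$
N_{k_m}\ge2\varepsilon\quad\Longrightarrow\quad P_m\ge\alpha.\tag{10}
$$

Suppose $N_{k_m}\ge2\varepsilon$ and let $z=\Pi_{\Theta^*}(y_m)$, so that $\|y_m-z\|+\delta_m\ge2\varepsilon$. Put

$$
\lambda=\varepsilon/\max\{\varepsilon,\|y_m-z\|\},\qquad y=z+\lambda(y_m-z),\qquad\delta=\lambda\delta_m.
$$

By convexity, $y$ is $\delta$-feasible and $d(y,\Theta^*)=\|y-z\|\le\varepsilon$. Also $\lambda P_m=c^Ty-c^*+K\delta$.

- If $\delta\ge\alpha$, then $\lambda P_m\ge-\|c\|\varepsilon+K\alpha=\alpha$.
- If $\delta<\alpha$, then $\|y-z\|=\varepsilon$, since otherwise $\lambda=1$ and $\delta>\varepsilon$. The choice of $\alpha$ again gives $\lambda P_m\ge\alpha$.

As $0<\lambda\le1$, this proves (10).

By (8), (10) and $\sum_mZ_m=\infty$, we have $N_{k_m}<2\varepsilon$ for infinitely many $m$. Given a large $m'$, let $m-1$ be the last such index below $m'$. The sum in (8) is then nonnegative, so (8) and (6) give

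$$
N_{k_{m'}}^2\le n\big((2\varepsilon+\|c\|Z_{m-1})^2+E_m\big).
$$

Since $m\to\infty$ with $m'$, we obtain $\limsup_{m'}N_{k_{m'}}\le2\sqrt n\,\varepsilon$. Let $\varepsilon\to0$ and use (6) within the epochs. ∎

In general, Theorem 2 cannot be improved to convergence to a point, even for compact $X$. The following construction is similar in spirit to the zigzag example of [17].

**Example 2 (Oscillating iterates).** Take any step sizes satisfying (3). Let $X=[-1,1]^2\times\{0\}$ and

$$
g(x)=\sum_{i\ge1}b_i\Big(x_2-4^{-i}\big(2+(-1)^ix_1\big)\Big)_+^2-x_3,\qquad0\le b_i\le2^{-i}.
$$

This function is convex and continuously differentiable, and Assumptions 1–4 hold. The squared terms and their gradients are uniformly bounded on $X$, and $\|\nabla g\|\ge1$. Hence each iterate depends continuously on $b\in\ell^1$.

Choose positive $b_i$ inductively, starting from $b_1=1/2$. If only $b_1,\dots,b_m$ are nonzero, the constraint on $X$ reduces to $x_2\le4^{-m}(2+(-1)^mx_1)$. The solution is then unique and has $x_1=(-1)^m$. By Theorem 2, there is a time $T_m\ge m$ with $(-1)^mx_1^{T_m}>1/2$. By continuity, this inequality persists whenever $\sum_{i>m}b_i\le\varepsilon_m$, for some $\varepsilon_m\in(0,1]$. Set $b_{m+1}=2^{-m-1}\min_{i\le m}\varepsilon_i$.

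For the resulting $g$, we have $(-1)^mx_1^{T_m}>1/2$ for all $m$. The iterates therefore do not converge.

## VI. CONCLUSION

Convergence of the random-fixed projected algorithm follows from charging each move to a decrease of squared distance and summing over epochs. The conclusion of [1, Theorem 1] holds when the problem has an exact penalty or a unique solution, and it can fail when the problem has neither. We have not determined whether, under Assumptions 1–4 alone, the distance to an unbounded solution set must tend to zero.
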